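# Asking Each Client Once: The Cost of Adversarial Gradient Perturbations under Limited Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed learning, clients can protect their data by perturbing their gradient replies and by answering only once. We show that the costs of these two measures do not simply add up. Consider $n$ clients with smooth convex losses, whose replies may be moved adversarially by a distance $\epsilon$. Treating the remaining parameters as constants, the best sub-optimality gap achievable with one query per client is
$$\Theta\big(\epsilon+n^{-1/2}+(\epsilon^2/n)^{1/5}\big).$$
The lower bound applies to all randomized algorithms. Reaching the noise floor $O(\epsilon)$ therefore takes a population of $\Theta(\epsilon^{-3})$ clients, although only $O(\epsilon^{-2})$ of them need to be contacted. We also determine the value of asking again. If the server may issue $r\le\sqrt n$ repeat queries in total, the last term becomes $(\epsilon^2/(n(r+1)))^{1/5}$, and the bound remains tight. Neither result loses a logarithmic factor.

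## 1 Introduction

Sangsiri and Tao [ST26] introduced *distributed learning with adversarial gradient perturbations* (DLAGP), in which clients protect their data by altering their replies. They observed that their randomized algorithm contacts nobody twice when the population is large enough. This is an attractive property, because every further reply reveals more about a client, and a device may be available only once. We study what happens when the property is made a requirement.

Formally, client $i\in[n]$ holds a convex, $L$-smooth function $\ell_i:\mathbb R^d\to\mathbb R$ with $\|\nabla\ell_i(\mathbf 0)\|\le B$. The average
$$f(w)=\frac1n\sum_{i=1}^n\ell_i(w)$$
has a minimizer $w^*$ with $\|w^*\|\le R$. We call such an input *legal*. We take $B\ge LR$, so that $B$ plays the role of $B_0+LR$ in [ST26]. The *gap* of $w$ is $f(w)-f(w^*)$. The server knows all the parameters and has one way to communicate:

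> **Approximate Gradient Query:** Given a client $i$ and a point $w\in\mathbb R^d$ of the server's choice, the reply is any vector within distance $\epsilon$ of $\nabla\ell_i(w)$.

Replies are chosen by an adversary who knows the input, the algorithm, and the queries so far, but not the server's future coin flips.

A query is a *repeat* if its client has been queried before. An *$r$-repeat algorithm* issues at most $r$ repeats in total, whatever replies it receives. It may choose clients and points adaptively and at random. It *ensures* gap $\tau$ if, for every legal input and every adversary, its output has gap at most $\tau$ with probability at least $9/10$. Throughout, $n$ exceeds a sufficiently large absolute constant. We ask two questions:

- **Q1:** What is $\tau_{min}(n,r)$, the infimum of the gaps that $r$-repeat algorithms can ensure in every dimension?
- **Q2:** Without a limit on repeats, the best gap is $\Theta(\epsilon R)$ [ST26]. How many clients are needed to reach this level when repeats are forbidden or scarce?

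With exact gradients, one pass in random order gives gap $O(BR/\sqrt n)$ [NJN19]. With perturbed gradients, $n$ steps of stochastic gradient descent (SGD) that sample *with* replacement give $O(\epsilon R+BR/\sqrt n)$. This suggests that $\tau_{min}(n,0)$ has the same additive form. It does not.

**Our Results and Implications.**

*Answer for Q1.* We determine the gap up to a constant factor.

> **Theorem 1.** For every $\epsilon\ge0$ and every integer $0\le r\le\sqrt n\,LR/B$,
> $$\tau_{min}(n,r)=\Theta\left(\min\left\{LR^2,\ \ \epsilon R+\frac{BR}{\sqrt n}+\Big(\frac{LR^6B^2\epsilon^2}{n(r+1)}\Big)^{1/5}\right\}\right).$$
> The upper bound holds in every dimension, with no client queried more than twice. The lower bound holds in dimension $O(n^{3/2}\log n)$.

For example, take $L=R=B=1$ and $r=0$. The third term dominates when $n^{-3/4}\ll\epsilon\ll n^{-1/3}$, so a perturbation far smaller than the sampling error can change the rate. At $\epsilon=n^{-1/2}$, each protective measure alone costs $n^{-1/2}$, while the two together cost $n^{-2/5}$. The stated range of $r$ covers the whole transition: at its upper end, the first two terms dominate the third.

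*Answers for Q2.* Without repeats, the number of clients needed for gap $O(\epsilon R)$ is, up to factors of $\log n$,
$$\frac{B^2}{\epsilon^2}+\frac{LR}{\epsilon}\cdot\min\Big\{d,\ \frac{B^2}{\epsilon^2}\Big\}.\tag{1}$$
In high dimension it is $\Theta(LRB^2/\epsilon^3)$, with no logarithm. Only $O(B^2/\epsilon^2)$ clients are contacted. The others are needed so that the contacted ones carry little weight in $f$.

If the population is only of order $B^2/\epsilon^2$, then $\Theta(LR/\epsilon)$ repeats are necessary and sufficient in high dimension. Asking a vanishing fraction of the clients a second time thus shrinks the required population by a factor of $LR/\epsilon$.

## 2 Related Work

Optimization with bounded, non-stochastic gradient errors is studied in [dA08, DGN14], and SGD with biased gradients in [AS20]. These analyses place no limit on how often a loss function is consulted. The same is true of the finite-sum lower bounds of [WS16], which count the total number of queries.

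With $L=R=B=1$, the randomized algorithm of [ST26] reaches gap $O(\epsilon)$ using $\tilde O(\epsilon^{-3})$ uniform samples. By the birthday bound, it avoids repeats once $n$ is about $\epsilon^{-6}$. The same reasoning applied to ordinary SGD gives $\epsilon^{-4}$. We show that the threshold is $\epsilon^{-3}$.

Sampling without replacement with exact gradients is analyzed in [S16, NJN19, SKM21]. For smooth losses, the last two papers rely on the stability of SGD [HRS16] and on swapping two positions of the random order. We use that argument for an auxiliary sequence. It cannot give the additive rate for the actual iterates, because the adversary can react to a swap. Related effects of adversarial errors on reproducibility and generalization appear in [AJJ+22, BLGB25].

The closest precursor of our lower bound is due to Koren, Livni, Mansour and Sherman [KLMS22]; see also [SSK24]. They steer one-pass SGD in directions that are bad for the examples it has already used, and we borrow this idea. Their bounds concern SGD on *non-smooth* losses. Ours concern every algorithm on smooth losses, where the effect is absent at $\epsilon=0$. We also borrow Feldman's device of taking a maximum over exponentially many nearly orthogonal directions [F16]. A norm term neutralizes distant queries, in the spirit of the wall function of [BJL+19].

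Our repeat queries use the gradient estimator of SAGA [DBL14]. Our bound for low dimensions adapts the concentration argument for Bregman divergences of Carmon, Livni and Yehudayoff [CLY23]. We are not aware of earlier work that identifies the third term of Theorem 1 or its dependence on $r$.

## 3 Foundation: The Theory with Few Repeats

Replacing $\ell_i(w)$ by $\ell_i(Rw)/(LR^2)$ divides $B$ and $\epsilon$ by $LR$, and divides gaps by $LR^2$. From now on, we therefore assume
$$L=R=1,\qquad B\ge1.$$
We write $[s]_+=\max\{s,0\}$.

### 3.1 The Two Additive Terms

The first term comes from the proof of [ST26, Theorem 2]. For $\epsilon'=\min\{\epsilon,1\}$, that proof gives convex, 1-smooth functions $f_1,f_2$ on $\mathbb R$ whose derivatives are bounded by $\epsilon'$ in absolute value. They are minimized at $-1$ and $1$, respectively. Every $w\ge0$ has gap at least $\epsilon'/2$ for $f_1$, and every $w\le0$ has gap at least $\epsilon'/2$ for $f_2$.

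Give all clients the same function and let every reply be 0. For one of the two functions, any randomized algorithm then has
$$\text{gap}\ \ge\ \min\{\epsilon,1\}/2\quad\text{with probability at least }1/2.\tag{2}$$

The second term does not follow from the usual statistical lower bounds, because the server may query the entire population. We prove the following in Appendix A.

> **Lemma 2.** If $r\le\sqrt n/B$, every gap ensured by an $r$-repeat algorithm is $\Omega(\min\{1,B/\sqrt n\})$, even for $d=1$ and $\epsilon=0$.

Both bounds extend to every $d$ by using functions of the first coordinate.

### 3.2 The Cost of Not Asking Twice

> **Theorem 3.** There is an absolute constant $C_0$ with the following property. Let $\epsilon>0$, and let a real $\mu$ and an integer $u\ge1$ satisfy
> $$100\max\Big\{\epsilon,\frac B{\sqrt n}\Big\}\le\mu\le\frac1{100},\qquad u(r+1)\le\frac{B^2}{2000\mu^2},\qquad d\ge C_0\,u\,\frac{\mu^2}{\epsilon^2}\ln n.$$
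> For every $r$-repeat algorithm, there are a legal input and an adversary under which, with probability at least $4/5$, the output has gap at least
> $$\frac1{1250}\min\Big\{\mu,\ \frac un\cdot\frac{\epsilon^2}{\mu^2}\Big\}.$$

The idea is as follows. The clients contacted first reply exactly, but they are too few to locate the optimum. All later clients add one common bias, which the server cannot separate from the signal. The bias points in a direction that hurts $u$ of the early clients. Only those clients could report the damage, and they have already been asked.

*Proof.* Set $m=\lfloor B^2/(100\mu^2)\rfloor$ and $\alpha=\epsilon/(8\mu)$. The hypotheses give $10u(r+1)\le m<n$. By appending queries whose replies are ignored, we may assume that the algorithm contacts every client. It issues at most $2n$ queries.

**The input.** Draw independent $N(\mathbf 0,I/d)$ vectors $\theta,z_1,\dots,z_n$, and one more such vector $v_T$ for each $u$-element set $T\subseteq[n]$. Put $b_i=(\mu\theta+Bz_i)/2$, and define
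$$\psi_0(y)=\big[\alpha\|y\|-\alpha\big]_+,\qquad \psi_i(y)=\Big[\max\big\{\alpha\|y\|,\ \max_{T\ni i}\langle v_T,y\rangle\big\}-\alpha\Big]_+\quad(i\in[n]).$$
For $0\le i\le n$, let
$$\phi_i(w)=\min_y\Big\{\psi_i(y)+\tfrac14\|w-y\|^2\Big\}.$$
As a Moreau envelope, $\phi_i$ is convex and $\frac12$-smooth. It is non-negative and vanishes at $\mathbf 0$, so $\nabla\phi_i(\mathbf 0)=\mathbf 0$. Client $i$ holds the convex, 1-smooth function
$$\ell_i(w)=\frac\mu2\|w\|^2-\langle b_i,w\rangle+\phi_i(w).$$
With $x=\frac1{n\mu}\sum_ib_i$, we have
$$f(w)=\frac\mu2\|w-x\|^2+\frac1n\sum_{i=1}^n\phi_i(w)+\text{constant}.\tag{3}$$

We will use the implication
$$\langle v_T,w\rangle\le\alpha\|w\|\ \text{ for all }T\ni i\quad\Longrightarrow\quad\nabla\phi_i(w)=\nabla\phi_0(w).\tag{4}$$
To prove it, note that $\psi_0$ is radial, so the minimizer $y$ defining $\phi_0(w)$ is a non-negative multiple of $w$. The premise gives $\psi_i(y)=\psi_0(y)$, and hence $\phi_i(w)\le\phi_0(w)$. Since $\phi_i\ge\phi_0$ everywhere, the differentiable function $\phi_i-\phi_0$ is minimized at $w$.

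**The adversary.** Let $i_1,\dots,i_n$ list the clients in order of first contact, and let $S=\{i_1,\dots,i_m\}$. The adversary draws a uniformly random $u$-element set $\mathcal I\subseteq[m]$ and puts $U=\{i_t:t\in\mathcal I\}$. Clients in $S$ always reply exactly. A client $i\notin S$ replies $\nabla\ell_i(w)-\frac\epsilon2v_U$. The set $U$ is known by the time such a reply is needed.

**An ideal execution.** Draw $\theta$, the $z_i$, the set $\mathcal I$, and the server's coins. Independently, draw $N(\mathbf 0,I/d)$ vectors $v$ and $(v'_T)_T$. In the *ideal execution*, a query $(i,w)$ receives $\mu w+\nabla\phi_0(w)-y_i$, where
$$2y_i=\begin{cases}\mu\theta+Bz_i&\text{if }i\in S,\\ \mu\theta+Bz_i+\epsilon v&\text{otherwise.}\end{cases}$$
From now on, $S$ and $U$ refer to this execution, and $w_{out}$ is its output. Set $v_U=v$, and set $v_T=v'_T$ for $T\ne U$.

The set $U$ is determined before any reply involves $v$, and the ideal execution never uses the $v'_T$. Hence the $v_T$ are independent Gaussians, independent also of $\theta$, the $z_i$, $\mathcal I$, and the coins. The resulting input therefore has the intended distribution and is independent of $\mathcal I$ and the coins.

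The index $i_t$ is chosen without any information about the $z_i$ of uncontacted clients. Consequently $\theta,v,z_{i_1},\dots,z_{i_n}$ are independent $N(\mathbf 0,I/d)$ vectors, independent of the coins. Define
$$\zeta=\frac\mu B\sum_{t=1}^mz_{i_t},\qquad \xi=\theta-\zeta-\frac\mu\epsilon\,v.\tag{5}$$
The cross-covariance of $\xi$ with $2y_{i_t}$ is $(\mu-\mu)I/d=0$ for every $t$. The cancellation comes from $\zeta$ when $t\le m$, and from $v$ when $t>m$. These vectors are jointly Gaussian, and the ideal transcript is a function of the coins and $(y_{i_t})_t$. Thus **$\xi$ is independent of $w_{out}$**.

Consider four events.

- **E1:** The vectors $\theta$, $z_i$, $v_T$, and $n^{-1/2}\sum_iz_i$ all have norm in $[0.9,1.1]$. Moreover, $\langle v_T,x\rangle\le\alpha\|x\|$ for all $T$.
- **E2:** $\langle v'_T,w\rangle\le\alpha\|w\|$ for all $T$ and all ideal query points $w$. Moreover, $\langle v,w\rangle\le\alpha\|w\|$ whenever $w$ is the first query to a client in $S$.
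- **E3:** $\|\zeta\|\le0.11$ and $|\langle\xi,w_{out}\rangle|\le0.05\|w_{out}\|$.
- **E4:** No ideal repeat goes to a client in $U$.

Each inner product in E1 and E2 pairs a Gaussian with a vector independent of it. Each such inequality therefore fails with probability at most $e^{-d\alpha^2/2}\le n^{-C_0u/128}$. Each norm condition in E1 and E3 fails with probability $e^{-\Omega(d)}$; for $\zeta$, we use $\mu\sqrt m/B\le0.1$. There are $O(n^{u+1})$ of these conditions.

The component of $\xi$ along $w_{out}$ is a centered Gaussian of variance at most $2\mu^2/(\epsilon^2d)\le2/C_0$. For large $C_0$, then, E1–E3 hold together with probability at least $9/10$. Since $\mathcal I$ is independent of the ideal transcript, E4 fails with probability at most $ru/m\le1/10$. Assume from now on that all four events hold.

**The real execution equals the ideal one.** By E1, $\|\nabla\ell_i(\mathbf 0)\|=\|b_i\|\le0.55(\mu+B)\le B$, and the perturbation has norm at most $\epsilon$. Since $B/(2\mu\sqrt n)\le1/200$, we also have $\|x-\theta/2\|\le0.01$, and so $\|x\|<1$. It follows that $\psi_i(x)=\phi_i(x)=0$ for all $i$. By (3), $w^*=x$, and the input is legal.

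Consider an ideal query $(i,w)$. By E2, the premise of (4) holds for every $T\ne U$. If $i\in U$, then by E4 this is the first query to $i$, and E2 covers $T=U$ as well. By (4) and induction on the queries, the real and ideal executions coincide.

**The gap.** If $\|w_{out}-x\|\ge0.04$, then (3) gives gap at least $\mu/1250$. Otherwise $\|w_{out}-\theta/2\|\le0.05$, which implies
$$\|w_{out}\|\le0.6,\qquad\langle\theta,w_{out}\rangle\ge0.405-0.055=0.35.$$
By (5) and E3,
$$\frac\mu\epsilon\langle v,w_{out}\rangle=\langle\theta-\zeta-\xi,\ w_{out}\rangle\ge0.35-0.066-0.03>\frac14.$$
That is, $\langle v_U,w_{out}\rangle\ge2\alpha$.

Fix $i\in U$ and any $y$. If $\|y-w_{out}\|\ge\alpha/2$, then $\frac14\|y-w_{out}\|^2\ge\alpha^2/16$. Otherwise, $\psi_i(y)\ge\alpha-0.55\alpha\ge\alpha^2/16$. Hence $\phi_i(w_{out})\ge\alpha^2/16$, and (3) gives gap at least $u\epsilon^2/(1024\,n\mu^2)$.

With probability at least $4/5$, therefore, the input satisfies E1 and the gap is as claimed. Since E1 depends only on the input, averaging yields a fixed legal input with the required property. ∎

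### 3.3 An Optimization Algorithm

The algorithm runs SGD on clients sampled without replacement. Occasionally it *audits* an earlier client by querying it again. Let $\Pi$ be the projection onto the unit ball. Given an integer $m$ and a real $k\ge0$, set
$$G=2B,\qquad\lambda=\frac G{\sqrt m},\qquad\gamma=\frac1{m\lambda},\qquad q=\frac km.$$
By smoothness, $\|\nabla\ell_i\|\le G$ on the unit ball.

**algorithm AGP-audit** $(m,k)$

1. $w_1\leftarrow\mathbf 0$
2. **for** $t=1$ **to** $2m$ **do**
3. &emsp; $\tilde w_t\leftarrow w_t$
4. &emsp; **if** $t>m$ **then**, with probability $q$, **do**
5. &emsp;&emsp; draw $J$ uniformly from $[t-1]$; $g'\leftarrow$ the reply of client $s_J$ at $w_t$
6. &emsp;&emsp; $\tilde w_t\leftarrow\Pi\big(w_t-\frac18\big(g'-g_J+\frac1{t-1}\sum_{j<t}g_j\big)\big)$
7. &emsp; draw $s_t$ uniformly from the uncontacted clients; $g_t\leftarrow$ its reply at $\tilde w_t$
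8. &emsp; $w_{t+1}\leftarrow\Pi(\tilde w_t-\gamma g_t)$
9. **return** $\bar w=\frac1m\sum_{t=m+1}^{2m}w_t$

> **Theorem 4.** For every integer $r\ge0$ and every $d$, there is an $r$-repeat algorithm that queries no client more than twice and ensures gap $O(\min\{1,\lambda_0\})$, where
> $$\lambda_0=\max\Big\{\epsilon,\ \frac{3G}{\sqrt n},\ \Big(\frac{G^2\epsilon^2}{n(r+1)}\Big)^{1/5}\Big\}.$$
> It issues $O(B^2/\lambda_0^2)$ queries.

Two features of the algorithm deserve comment.

- An audit takes a step of constant size, whereas an ordinary step has size $1/(G\sqrt m)$. The large step is safe because a client's first reply is, on average, close to its gradient at $w^*$. Subtracting that reply removes most of the variance.
- The algorithm may stop long before it runs out of clients. Every additional contact enlarges the group that the adversary can harm without being noticed.

**Proof of Theorem 4.** The following lemma is proved in Appendix B.

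> **Lemma 5.** Suppose that $8m\le n$, $\epsilon\le\lambda\le1$, and $k\le1/\lambda$. Let $k'=k$ if $k>0$, and $k'=1$ if $k=0$. Then
> $$\mathbf E[f(\bar w)-f(w^*)]=O\Big(\lambda+\frac{G^2\epsilon^2}{nk'\lambda^4}\Big).$$

If $\lambda_0>1/2$, return $\mathbf 0$, whose gap is at most $1/2$. Otherwise, take $m=\lfloor G^2/\lambda_0^2\rfloor$. Then $m\le n/9$ and $\lambda_0\le\lambda\le2\lambda_0\le1$. Take $k=\min\{r,1/\lambda\}/40$.

We have $1/k'\le80/(r+1)+40\lambda$. The definition of $\lambda_0$ gives
$$\frac{G^2\epsilon^2}{n(r+1)\lambda^4}\le\lambda,\qquad\frac{G^2\epsilon^2}{n\lambda^3}\le\lambda.$$
By Lemma 5, the expected gap is $O(\lambda_0)$. By Markov's inequality, the gap is $O(\lambda_0)$ with probability at least $19/20$.

To enforce the limits, stop and return $\mathbf 0$ just before an $(r+1)$-th audit or a second audit of the same client. The first event has probability at most $k/(r+1)\le1/40$. The second has probability at most $\binom m2q^2/m\le k^2/(2m)\le1/40$. The total failure probability is at most $1/10$. ∎

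### 3.4 Discussion

The adversary of Theorem 3 uses high dimension, and it uses its knowledge of who was contacted earlier. Both are necessary.

Call the clients *isolated* if each reply depends only on the input, the client's index, the query point, and the client's private coins. Appendix C proves the following.

> **Theorem 6.** Without any repeats, the server can ensure
>
> (a) gap $O\big(\epsilon+B/\sqrt n+(d\ln n)/n\big)$ against every adversary;
>
> (b) gap $O\big(\epsilon+B/\sqrt n+(B^2\epsilon/n)^{2/7}\big)$ in every dimension, if the clients are isolated.

For $B=1$, part (b) reaches gap $O(\epsilon)$ with $\epsilon^{-5/2}$ isolated clients. Coordinated clients force $\Omega(\epsilon^{-3})$. Coordination thus changes the exponent, although the permitted size of each perturbation is the same.

## 4 DLAGP with Limited Participation

### 4.1 Answer for Q1

We now prove Theorem 1. The upper bound is Theorem 4. By (2) and Lemma 2,
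$$\tau_{min}(n,r)=\Omega\big(\min\{1,\ \epsilon+B/\sqrt n\}\big).\tag{6}$$
It remains to show $\tau_{min}(n,r)=\Omega(\mu)$ for
$$\mu=\min\Big\{\frac1{100},\ \Big(\frac{B^2\epsilon^2}{n(r+1)}\Big)^{1/5}\Big\}.$$
If $\mu<100\max\{\epsilon,B/\sqrt n\}$, this follows from (6). Otherwise, $\epsilon>0$ and
$$r+1\le\frac{B^2\epsilon^2}{n\mu^5}\le\frac{10^{-8}}\mu.$$
Therefore $u=\lfloor B^2/(2000\mu^2(r+1))\rfloor$ is at least 1, and
$$\frac un\cdot\frac{\epsilon^2}{\mu^2}\ge\frac{B^2\epsilon^2}{4000\,n(r+1)\mu^4}\ge\frac\mu{4000}.$$
Theorem 3 now gives the bound $\Omega(\mu)$.

For the dimension, observe that $\epsilon^2\ge n\mu^5/B^2\ge\mu^3$. Hence
$$u\mu^2/\epsilon^2\le B^2/\epsilon^2\le B^2/\mu^3\le n^{3/2},$$
and $d\ge C_0n^{3/2}\ln n$ suffices. Undoing the normalization completes the proof. ∎

### 4.2 Answers for Q2

The next corollary makes (1) precise.

> **Corollary 7.** A 0-repeat algorithm can ensure gap $O(\epsilon)$ whenever
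> $$n\ge\frac{B^2}{\epsilon^2}+\frac1\epsilon\min\Big\{d\ln n,\ \frac{B^2}{\epsilon^2}\Big\}.$$
> Conversely, for every $A\ge1$ there is a $c_A>0$ such that, for $0<\epsilon\le c_A$, ensuring gap $A\epsilon$ without repeats requires
> $$n\ge c_A\Big(\frac{B^2}{\epsilon^2}+\frac1\epsilon\min\Big\{\frac d{\ln n},\ \frac{B^2}{\epsilon^2}\Big\}\Big).$$

*Proof.* Sufficiency follows from Theorems 4 and 6(a).

For necessity, take $c_A$ small. Lemma 2 then gives $B/\sqrt n\le A'\epsilon$, where $A'$ depends only on $A$. This accounts for the first term. Set
$$\mu=\max\{2000A,\,100A'\}\cdot\epsilon,\qquad u=\Big\lfloor\min\Big\{\frac{B^2}{2000\mu^2},\ \frac{d\epsilon^2}{C_0\mu^2\ln n}\Big\}\Big\rfloor.$$
We have $\mu\le1/100$ for small $c_A$.

If $u=0$, the second term of the claim is $O_A(1/\epsilon)$ and is absorbed by the first. If $u\ge1$, Theorem 3 applies. Because $\mu/1250>A\epsilon$, it forces $u\epsilon^2/(n\mu^2)\le1250A\epsilon$. Thus $n=\Omega_A(u/\epsilon)$, which accounts for the second term. ∎

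Now suppose that $n=\lceil B^2/\epsilon^2\rceil$ and that the dimension is unrestricted. For $r\le1/\epsilon$, Theorem 1 reads
$$\tau_{min}(n,r)=\Theta\big(\epsilon+\epsilon^{4/5}(r+1)^{-1/5}\big).$$
Hence $\Theta(1/\epsilon)$ repeats are necessary and sufficient for gap $O(\epsilon)$.

## 5 Conclusions

When each client answers once, a bounded perturbation can steer the server toward a model that is bad for the clients it can no longer consult. We have determined the resulting loss of accuracy up to a constant factor, together with the rate at which repeat queries remove it. Three questions remain open: the exact rate for isolated clients, the dependence on $d$ for gaps well above $\epsilon R$, and the rate for $r\gg\sqrt n\,LR/B$, where variance reduction can eventually improve the sampling term itself.

## Appendix

### A Proof of Lemma 2

If $B>\sqrt n$, then $r=0$, and we may replace $B$ by $\sqrt n$. So assume $B\le\sqrt n$. We hide extra curvature in a few clients, so that the server cannot tell whether it is present.

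**The input.** Set
$$\mu=\frac B{2\sqrt n},\qquad p=\frac\mu{100},\qquad a=\frac B{20},\qquad\kappa=\frac1{40}\le\frac a2.$$
Let $h$ be a convex function with $h'(w)=\max\{-1,\min\{1,w\}\}$. Let $\Lambda(y)=\frac2a[1-2|y|/a]_+$ be the triangular density on $[-a/2,a/2]$. It is bounded by $2/a$ and is $(4/a^2)$-Lipschitz.

Independently for each client, draw $\beta_i\sim\mathrm{Bernoulli}(p)$. Draw $b_i$ from $\Lambda$ if $\beta_i=1$, and uniformly from $[-a,a]$ otherwise. Under hypothesis $\nu\in\{0,1\}$, let
$$\ell_i(w)=\frac\mu2w^2-b_iw+\nu\beta_i\kappa\,h(w).$$
These functions are $\mu$-strongly convex and 1-smooth, with $|\ell_i'(0)|\le B$.

Write $\bar b=\frac1n\sum_ib_i$. Since $wh'(w)\ge0$, we have $|w^*|\le|\bar b|/\mu$. Also, $\mathbf E[(\bar b/\mu)^2]\le a^2/(3n\mu^2)=1/300$. The input is therefore legal with probability at least $0.99$.

**The hypotheses are hard to distinguish.** Assume as before that every client is contacted. Let $w_i$ be the first point sent to client $i$, and put
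$$y_i=b_i-\nu\beta_i\kappa h'(w_i).$$
In the *ideal execution*, every query $(i,w)$ receives $\mu w-y_i$. This is the exact gradient unless $\nu=1$ and the query is a repeat to a client with $\beta_i=1$. Let $\mathbf P_\nu$ be the law of the ideal transcript, including the server's coins.

Given the past, a newly revealed $y_i$ has density
$$\pi_\nu(y)=\frac{1-p}{2a}+p\,\Lambda\big(y+\nu\kappa h'(w_i)\big)\ \ge\ \frac1{4a}\qquad\text{on }[-a,a].$$
Therefore
$$\mathrm{KL}(\pi_1\|\pi_0)\le\int\frac{(\pi_1-\pi_0)^2}{\pi_0}\le2a\cdot\Big(\frac{4p\kappa}{a^2}\Big)^2\cdot4a=\frac{8\cdot10^{-4}}n.$$
By the chain rule and Pinsker's inequality, $\mathbf P_0$ and $\mathbf P_1$ are within total variation distance $0.02$.

Later ideal replies depend on $\beta_i$ only through $y_i$. Given the whole transcript, $\beta_i=1$ thus has probability at most $p\cdot(2/a)\cdot4a=8p$. Under $\nu=1$, the real and ideal executions consequently differ with probability at most $8pr\le0.04$.

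**The queries cannot anticipate the minimizer.** Define two functions of the transcript:
$$x=\frac1{n\mu}\sum_iy_i,\qquad H=\frac1n\sum_ih'(w_i).$$
Under $\nu=0$, we have $w^*=x=\frac1{10\sqrt n}\sum_ib_i/a$.

Fix a small constant $\eta$. Under $\nu=0$, condition on the transcript at a moment when exactly $\lceil\eta n\rceil$ clients remain uncontacted. For $n\ge1/\eta$, the value $H$ is now confined to an interval of length at most $4\eta$. The remaining variables $b_i/a$ are independent, centered, and bounded by 1, with variance at least $1/4$. The Berry–Esseen theorem gives
$$\mathbf P_0\big[|x-H|<\eta\big]=O\big(\sqrt\eta+1/\sqrt{\eta n}\big).$$
Choose the absolute constant $\eta$ so that this is at most $0.01$ for all large $n$. The event $\mathcal E=\{|x|\le1,\ |x-H|\ge\eta\}$ then has $\mathbf P_0[\mathcal E]\ge0.98$.

**The hypotheses have different minimizers.** In the ideal execution under $\nu=1$, let
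$$M_1=\frac1n\sum_i(\beta_i-p),\qquad M_2=\frac1n\sum_i(\beta_i-p)h'(w_i).$$
In order of first contact, the summands are martingale differences, so $\mathbf E[M_1^2]$ and $\mathbf E[M_2^2]$ are at most $p/n$. Since $np\ge\sqrt n/200$, Chebyshev's inequality gives $|M_1|,|M_2|\le p\eta/4$ with probability at least $0.99$ for large $n$.

When these bounds and $\mathcal E$ hold, $h'(x)=x$ and
$$|f'(x)|=\kappa\,\big|p(x-H)+M_1x-M_2\big|\ge\kappa p\eta/2.$$
Furthermore, $f'$ is Lipschitz with constant $\mu+\kappa(p+M_1)\le2\mu$. Hence $|w^*-x|\ge2\rho$, where $\rho=\kappa\eta/800$.

One of two cases must occur.

- **Case 1:** $\mathbf P_0[\mathcal E,\ |w_{out}-x|\ge\rho]\ge0.49$. Under $\nu=0$, the input is then legal and $|w_{out}-w^*|\ge\rho$ with probability at least $0.49$.
- **Case 2:** $\mathbf P_0[\mathcal E,\ |w_{out}-x|<\rho]\ge0.49$. The same event has $\mathbf P_1$-probability at least $0.47$. Discard the events that the executions differ, that $M_1$ or $M_2$ is large, and that the input is illegal. Under $\nu=1$, the input is then legal and $|w_{out}-w^*|\ge\rho$ with probability at least $0.41$.

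In both cases, strong convexity and averaging give a legal input on which the gap is at least $\mu\rho^2/2=\Omega(B/\sqrt n)$ with probability at least $0.4$. ∎

### B Proof of Lemma 5

Let $z_i^*=\nabla\ell_i(w^*)$ and
$$D_i(w)=\ell_i(w)-\ell_i(w^*)-\langle z_i^*,w-w^*\rangle.$$
Then $\sum_iz_i^*=\mathbf 0$ and $f(w)-f(w^*)=\frac1n\sum_iD_i(w)$. Each $D_i$ is convex, non-negative, and 1-smooth. It follows that
$$\|\nabla D_i(w)\|^2\le2D_i(w),\qquad D_i(w)\le2D_i(w')+\|w-w'\|^2.\tag{7}$$
The second inequality combines the first with the smoothness bound at $w'$ and the AM–GM inequality.

Let $P_t$ be the average of $D_i$ over the *past* clients $s_1,\dots,s_{t-1}$. Let $F_t$ be the average over the remaining, *fresh* clients. For $m<t\le2m$,
$$f(w)-f(w^*)\le F_t(w)+\frac{2m}nP_t(w).\tag{8}$$
For $j\ne j'$, we have $\mathbf E\langle z^*_{s_j},z^*_{s_{j'}}\rangle=-\sum_i\|z_i^*\|^2/(n(n-1))\le0$. Hence
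$$\mathbf E\Big\|\sum_{j<t}z^*_{s_j}\Big\|^2\le(t-1)G^2.\tag{9}$$
Note also that $q\le\gamma=1/(G\sqrt m)\le1/2$. Define
$$Z=\frac1m\sum_{t=1}^{2m}\mathbf E\,D_{s_t}(\tilde w_t).$$

**Step 1: the effect of an audit.** Let $t>m$, and let $y$ be a point in the unit ball determined before iteration $t$. We claim that
$$\mathbf E\|\tilde w_t-y\|^2\le\mathbf E\|w_t-y\|^2+\frac q8\Big(2\,\mathbf EP_t(y)-\mathbf EP_t(w_t)+2Z+10\lambda\Big).\tag{10}$$

The coin at Line 4 is independent of the past, so conditioning on an audit does not change the distribution of the past. Put $c_j=g_j-z^*_{s_j}$. Let $\bar c$ and $\bar z$ be the averages of $c_j$ and $z^*_{s_j}$ over $j<t$. The direction used at Line 6 is
$$\hat g=\nabla D_{s_J}(w_t)+\bar z-(c_J-\bar c)+e,\qquad\|e\|\le\epsilon.$$

By (9), $\mathbf E\|\bar z\|^2\le\lambda^2$. Given the past, $c_J-\bar c$ has mean zero. By (7), $\|c_j\|^2\le4D_{s_j}(\tilde w_j)+2\epsilon^2$. Since $t-1\ge m$, this gives $\mathbf E\|c_J-\bar c\|^2\le4Z+2\epsilon^2$.

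Using convexity, $\|w_t-y\|\le2$, and $\epsilon\le\lambda\le1$, we obtain
$$\begin{aligned}\mathbf E\langle\hat g,w_t-y\rangle&\ge\mathbf EP_t(w_t)-\mathbf EP_t(y)-4\lambda,\\ \mathbf E\|\hat g\|^2&\le4\big(2\,\mathbf EP_t(w_t)+\lambda^2+4Z+3\epsilon^2\big)\le8\,\mathbf EP_t(w_t)+16Z+16\lambda.\end{aligned}$$
An audit increases the squared distance to $y$ by at most $-\frac14\langle\hat g,w_t-y\rangle+\frac1{64}\|\hat g\|^2$. It occurs with probability $q$, which proves (10).

**Step 2: fresh clients.** Given everything before $s_t$ is drawn, $z^*_{s_t}$ has mean $-\sum_{j<t}z^*_{s_j}/(n-t+1)$. By (9) and $n\ge8m$, the expected norm of this mean is at most $\lambda$. Convexity gives
$$\langle g_t,\tilde w_t-w^*\rangle\ge D_{s_t}(\tilde w_t)+\langle z^*_{s_t},\tilde w_t-w^*\rangle-2\epsilon.$$
Also, $\gamma^2\|g_t\|^2\le4\gamma^2G^2=4\gamma\lambda$. Hence
$$\mathbf E\|w_{t+1}-w^*\|^2\le\mathbf E\|\tilde w_t-w^*\|^2-2\gamma\,\mathbf ED_{s_t}(\tilde w_t)+12\gamma\lambda.$$
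Sum this over $t$, and apply (10) with $y=w^*$. As $\gamma m=1/\lambda$ and $k\le1/\lambda$,
$$0\le1-\frac{2Z}\lambda+24+\frac{2Z+10\lambda}{8\lambda}.$$
Thus $Z\le15\lambda$. Since $\mathbf ED_{s_t}(\tilde w_t)=\mathbf EF_t(\tilde w_t)\ge(1-q)\,\mathbf EF_t(w_t)$, we conclude that
$$\frac1m\sum_{t>m}\mathbf EF_t(w_t)\le30\lambda.\tag{11}$$

**Step 3: an unperturbed sequence.** For the analysis only, define
$$x_1=\mathbf 0,\qquad x_{t+1}=\Pi\big(x_t-\gamma\nabla\ell_{s_t}(x_t)\big).$$
This is the algorithm with exact replies and no audits. Step 2 therefore gives $\frac1m\sum_t\mathbf ED_{s_t}(x_t)\le15\lambda$.

Each map $x\mapsto\Pi(x-\gamma\nabla\ell_i(x))$ is non-expansive, because $\ell_i$ is convex and 1-smooth and $\gamma\le2$. For $j<t$, let $x_t'$ be the value of $x_t$ after swapping $s_j$ and $s_t$. Only the map used at step $j$ changes, so $\|x_t-x_t'\|^2\le(2\gamma G)^2=4/m\le\lambda$. By exchangeability and (7),
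$$\mathbf ED_{s_j}(x_t)=\mathbf ED_{s_t}(x_t')\le2\,\mathbf ED_{s_t}(x_t)+\lambda.$$
It follows that
$$\frac1m\sum_{t>m}\mathbf EP_t(x_t)\le31\lambda.\tag{12}$$

**Step 4: past clients.** Let $\bar P=\frac1m\sum_{t>m}\mathbf EP_t(w_t)$. Non-expansiveness gives
$$\|w_{t+1}-x_{t+1}\|\le\|\tilde w_t-x_t\|+\gamma\epsilon.\tag{13}$$

If $k=0$, then $\|w_t-x_t\|\le2m\gamma\epsilon=2\epsilon/\lambda$ for all $t$. By (7) and (12), $\bar P\le62\lambda+4\epsilon^2/\lambda^2$.

If $k>0$, put $\omega=1+\frac1{2m}$. Squaring (13) gives
$$\|w_{t+1}-x_{t+1}\|^2\le\omega\big(\|\tilde w_t-x_t\|^2+2m\gamma^2\epsilon^2\big).$$
Take expectations, apply (10) with $y=x_t$ when $t>m$, multiply by $\omega^{-t}$, and sum over $t$. The distances telescope, and $1/3\le\omega^{-(t-1)}\le1$. With (12) and $Z\le15\lambda$, this yields
$$\frac k{24}\bar P\le\frac{4\epsilon^2}{\lambda^2}+\frac k8(62+30+10)\lambda.$$

In both cases, $\bar P\le306\lambda+96\epsilon^2/(k'\lambda^2)$. By convexity, (8), and (11), the expected gap of $\bar w$ is at most $30\lambda+\frac{2m}n\bar P$. Since $2m/n\le1$ and $m=G^2/\lambda^2$, the lemma follows. ∎

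### C Proof of Theorem 6

We keep the notation of Appendix B and take $k=0$. In each part, we specify a value $\lambda_0$ and choose $m$ from it as in the proof of Theorem 4, returning $\mathbf 0$ if $\lambda_0>1/2$. By Markov's inequality, it suffices to bound the expected gap.

**Part (a).** Take $\lambda_0=\max\{\epsilon,3G/\sqrt n\}$. Write $\bar D=f-f(w^*)$ and
$$\Phi(y)=\sum_{j=1}^{2m}D_{s_j}(y)-4m\bar D(y).$$
On the unit ball, each $D_i$ takes values in $[0,2]$ and is 2-Lipschitz.

By [H63, Theorem 4], the expectation of a convex function of a sample sum is no larger without replacement than with replacement. Since $e^{s/2}\le1+s$ on $[0,2]$, every fixed $y$ in the ball satisfies
$$\mathbf E\,e^{\Phi(y)/2}\le(1+\bar D(y))^{2m}e^{-2m\bar D(y)}\le1.$$
The ball has a $(1/n)$-net of size at most $(3n)^d$, and $\Phi$ is $12m$-Lipschitz on the ball. By Jensen's inequality, $\mathbf E\sup_{\|y\|\le1}\Phi(y)\le2d\ln(3n)+2$.

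As $4m/n\le1/2$,
$$\bar D(w_t)\le F_t(w_t)+\frac1n\sum_{j=1}^{2m}D_{s_j}(w_t)\le F_t(w_t)+\frac12\bar D(w_t)+\frac1n\sup_{\|y\|\le1}\Phi(y).$$
Rearranging, averaging over $t>m$, and applying (11) proves the claim.

**Part (b).** Take $\lambda_0=\max\{\epsilon,\ 3G/\sqrt n,\ (G^2\epsilon/n)^{2/7}\}$. From a uniformly random ordering of the clients, form $K=\lfloor n/(2m)\rfloor$ disjoint blocks $S_1,\dots,S_K$ of length $2m$. Run AGP-audit$(m,0)$ on each block, using its clients in order. Return the average $\hat w$ of the outputs $\bar w^1,\dots,\bar w^K$.

Because the clients are isolated, each run has the distribution of a stand-alone run. Let $\bar x^c$ be the output that block $c$ would produce with exact replies. By Step 4, $\|\bar w^c-\bar x^c\|\le2\epsilon/\lambda$.

For $i\in S_c$, let $y^i$ be the average obtained from $\hat w$ by replacing $\bar w^c$ with $\bar x^c$. For a client in no block, let $y^i=\hat w$. By (7),
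$$D_i(\hat w)\le2D_i(y^i)+\frac{4\epsilon^2}{K^2\lambda^2}.$$
By convexity,
$$\frac1n\sum_iD_i(y^i)\le\frac1K\sum_{c=1}^K\Big(\frac1n\sum_{i\notin S_c}D_i(\bar w^c)+\frac1n\sum_{i\in S_c}D_i(\bar x^c)\Big).$$
Clients outside $S_c$ are fresh throughout run $c$. By convexity and (11), the first term in parentheses has expectation at most $30\lambda$. The second is at most the gap of $\bar x^c$, whose expectation is $O(\lambda)$ by Lemma 5 with $\epsilon=0$.

Since $K\ge n/(4m)$, the expected gap of $\hat w$ is
$$O\Big(\lambda+\frac{G^4\epsilon^2}{n^2\lambda^6}\Big)=O(\lambda_0).$$
This completes the proof. ∎
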